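# Monotone Inference Layers Identify Concepts as Soon as the Labels Determine Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A Concept-based Model trained on labels alone can be perfectly accurate while both its ***concepts*** and its ***inference layer*** have the wrong meaning. We show that multi-task learning removes all such ***joint reasoning shortcuts*** under one weak restriction, which linear inference layers already satisfy: changing a concept never raises a label in one context and lowers it in another. We consider $k$ concepts with $q$ values each, an arbitrary concept extractor, and binary labels given by random threshold rules unknown to the learner. With high probability, the last shortcut disappears at the very task that makes the labels determine the concepts. This happens after $(\pi\ln q/\sqrt2+o(1))\,k^{3/2}$ tasks. We also show that $O(k/\varepsilon^2)$ tasks and label error $\varepsilon/\sqrt k$ suffice to recover every concept with error $O(\varepsilon)$. The dependence on $k$ is optimal in both requirements.

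## 1 Introduction

Concept-based Models (CBMs) [1] predict in two stages: a neural network extracts discrete concepts, and an inference layer turns them into labels. Their explanations are useful only if the concepts are the intended ones, and their response to interventions is reliable only if the inference layer is too.

Bortolotti, Marconato, Morettin, Passerini and Teso [2] asked when label supervision can ***identify*** both modules. They call an optimal model with unintended semantics a ***joint reasoning shortcut*** (JRS). They prove, under an extremality condition, that a task without deterministic JRSs has no JRSs at all.

This leaves the question of when that hypothesis holds. It cannot hold for two or more concepts if both modules are unrestricted, because the inference layer can undo any scrambling of the concept vectors. Their positive example relies on an extractor that processes each digit separately, which supplies the decomposition into concepts in advance. Their analysis of multi-task learning leaves every bijection of the concept space as a solution, however many tasks are added.

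We show that ***monotonicity*** of the inference layer closes this gap for random threshold tasks. The labels must distinguish all concept vectors, since otherwise two vectors can be merged at no cost. We prove that ***this necessary condition is also sufficient***. The result needs no concept annotations, known rules, sparsity, independence between concepts, or structure in the extractor.

**Contributions**: We (i) determine exactly when monotone CBMs, including those with linear layers, become free of JRSs, and locate this point asymptotically (Theorem 3.3), (ii) prove a robust version that needs only linearly many tasks (Theorem 3.4), and (iii) derive guarantees for arbitrary target tasks and finite samples, and show what fails when the conditions are dropped (Section 4).

## 2 Preliminaries

**Data generation.** We work in the setting of [2]. Ground-truth concepts $g\in\mathcal G=[q]^k$ are drawn from $p^*(G)$, and an input $x$ is drawn from $p^*(X\mid g)$. The concepts are a function of the input. The labels are a function $\beta^*(g)\in\{-1,1\}^T$ of the concepts, with one coordinate per task.

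Throughout, $q\ge2$ is fixed and implied constants may depend on it. "With high probability" (w.h.p.) means with probability tending to one as $k\to\infty$.

**Concept-based Models.** The extractor $f$ maps $x$ to an arbitrary distribution on $\mathcal C=[q]^k$. It induces the map $\alpha(g)=\mathbb E[f(x)\mid g]$. The inference layer consists of *heads* $\beta_t:\mathcal C\to[-1,1]$, which give the expected value of each label.

The model averages its label distribution over $c\sim f(x)$. This covers hard bottlenecks, sampled bottlenecks and probabilistic-logic layers. A CBM is ***optimal*** if it gives the correct labels probability one, and so attains maximum likelihood. Equivalently,
$$\beta(c)=\beta^*(g)\qquad\text{whenever } p^*(g)>0 \text{ and } \alpha(g)_c>0. \tag{1}$$

### 2.1 Joint Reasoning Shortcuts

A ***symmetry*** is a map $\Phi:\mathcal C\to\mathcal G$ that permutes the $k$ coordinates and relabels the values of each one bijectively.

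**Definition 2.1** (Intended semantics and JRSs [2]). A CBM has the *intended semantics* if, for some symmetry $\Phi$, each $\alpha(g)$ is the point mass at $\Phi^{-1}(g)$ and $\beta=\beta^*\circ\Phi$. A *JRS* is an optimal CBM without the intended semantics.

**Example 2.2.** Let $g$ list the findings in a medical image, and let each label say whether a clinical score computed from them is positive. With at most $k$ scores, the extractor can copy the labels into the bottleneck. With any number of scores, it can encode the findings by an arbitrary bijection, provided the heads can decode it.

## 3 Identifiability in Monotone CBMs

**Definition 3.1** (Monotonicity). A head $\beta_t$ is *monotone* if, for every concept $i$ and values $a,a'$, the difference
$$\beta_t(c_1,\dots,c_{i-1},a',c_{i+1},\dots,c_k)-\beta_t(c_1,\dots,c_{i-1},a,c_{i+1},\dots,c_k)$$
does not take both signs as $c$ varies. A CBM is monotone if all its heads are.

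The signs are learned and may differ between tasks. For $q=2$, such functions are usually called *unate*. The class includes:

- linear heads $\sigma(\sum_i v_i(c_i))$ with any nondecreasing link $\sigma$, including the sign function;
- monotone networks applied to per-concept scores;
- AND/OR formulas over binary concepts in which each concept appears with a single polarity.

We model a diverse collection of tasks by random linear rules, as is common in work on multi-task representations [3, 5].

**Assumption 3.2** (Random tasks). Task $t$ has label $\beta^*_t(g)=\operatorname{sign}\sum_{i=1}^k w_{t,i}(g_i)$, where all $w_{t,i}(a)$ are independent standard Gaussians.

Every score involves all the concepts. The learner sees neither the weights nor the scores.

### 3.1 Exact Identification

Add tasks one at a time, and let $T_{\rm sep}$ be the first $T$ at which $\beta^*:\mathcal G\to\{-1,1\}^T$ is injective. Set
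$$T^*=\frac{\pi\ln q}{\sqrt2}\,k^{3/2}.$$

**Theorem 3.3** (Identifiability). *Under Assumption 3.2:*

*(i) $T_{\rm sep}/T^*\to1$ in probability.*

*(ii) For every $T<T_{\rm sep}$ there is a JRS, even with the ground-truth heads.*

*(iii) W.h.p., simultaneously for all $T\ge T_{\rm sep}$ and all $p^*(G)$ of full support, every optimal monotone CBM has the intended semantics.*

Linear heads and the much larger class of monotone heads thus become identifiable at the same task. No earlier task would suffice even if the rules were given to the learner. The concepts may be arbitrarily correlated. Full support is necessary, since an unrestricted extractor can do anything on a concept vector that never occurs.

### 3.2 Approximate Identification

For $y,y'\in[-1,1]^T$, let $D(y,y')=\frac1{2T}\sum_t|y_t-y'_t|$. The ***label error*** of a CBM on a set $S\subseteq\mathcal G$ is
$$\eta=q^{-k}\sum_{g\in S}\mathbb E_{c\sim\alpha(g)}\,D(\beta(c),\beta^*(g)).$$
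If $p^*(g)\ge\lambda q^{-k}$ on $S$, then $\eta$ is at most $1/\lambda$ times the test error averaged over tasks.

**Theorem 3.4** (Robust identifiability). *There is a constant $K=K(q)$ with the following property. Fix $T$ and $0<\delta\le1/e$. Under Assumption 3.2, with probability at least $1-\delta-o(1)$, the statement below holds for every monotone CBM and every $S\subseteq\mathcal G$.*

*Let $\eta$ be the label error on $S$, let $\gamma=1-|S|/q^k$, and set*
$$\varepsilon=\sqrt{\frac{k\ln(1/\delta)}{T}}+\eta\sqrt k+\gamma+\frac1{\sqrt k}. \tag{2}$$
*There is a symmetry $\Phi$ such that, for $G$ uniform and $C\sim\alpha(G)$,*
$$\max_{i}\ \mathbb P\big(\Phi(C)_i\ne G_i\big)\le K\varepsilon,\qquad q^{-k}\sum_{c\in\mathcal C}D\big(\beta(c),\beta^*(\Phi c)\big)\le K\sqrt\varepsilon .$$

### 3.3 Why Monotonicity Suffices

Consider all pairs of learned concept vectors that differ by one fixed change, say $c_i$ going from $a$ to $a'$. Each pair corresponds to a displacement $u$ between one-hot encodings of ground-truth vectors.

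The average *absolute* change of the labels is at least proportional to $\mathbb E|u|$. The absolute value of their average *signed* change is proportional to $|\mathbb Eu|$, with asymptotically the same constant. For monotone heads the two quantities are equal. Hence the displacements nearly all coincide, and the learned change is nearly always one fixed change of one true concept.

A local argument then shows that the only possible remaining errors are isolated swaps of neighboring vectors. Any task that separates a swapped pair exposes the swap. All proofs are in Appendix A.

## 4 Practical Consequences

**Arbitrary target tasks.** Suppose that further deterministic labels, such as a parity, are learned from the same bottleneck with *unrestricted* heads. Under Theorem 3.3(iii), the monotone heads already force $\alpha=\Phi^{-1}$. By (1), each further head then equals its ground-truth rule composed with $\Phi$. Only the auxiliary tasks need to be monotone.

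**Finite samples.** Let $p^*(G)$ be uniform, and let $\mathcal H$ be a finite class of monotone CBMs, for instance networks of bounded size and precision. A model with label error above $\eta$ fits $n$ independent examples perfectly with probability at most $e^{-\eta n}$. With probability $1-\delta$, every perfect fit in $\mathcal H$ therefore has $\eta\le\ln(|\mathcal H|/\delta)/n$. By Theorem 3.4, for $\varepsilon\ge k^{-1/2}$, concept error $O(\varepsilon)$ follows from
$$T\ge k\ln(1/\delta)/\varepsilon^2,\qquad n\ge\sqrt k\,\ln(|\mathcal H|/\delta)/\varepsilon.$$
The training set need not contain all $q^k$ concept vectors.

**What cannot be relaxed.** The next result shows that a restriction on the heads, linearly many tasks, and label error of order at most $k^{-1/2}$ are all needed.

**Proposition 4.1.** *Let $p^*(G)$ be uniform.*

*(a) With unrestricted heads, any collection of tasks admits at least $(q^k)!-k!\,(q!)^k$ JRSs.*

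*(b) If $T\le k/2$, some optimal CBM with the ground-truth heads has average concept error $\Omega(1)$ under every symmetry.*

*(c) If $T\ge k$, then w.h.p. some monotone CBM has label error at most $1/\sqrt k$ on $\mathcal G$, while $\mathbb P(\Phi(C)_i=G_i)=1/q+o(1)$ for all $\Phi$ and $i$.*

## 5 Related Work

**Reasoning shortcuts.** Multi-task learning was analyzed as a mitigation for fixed knowledge in [6] and for learned inference layers in [2]; see [7] for a survey. Takemura et al. [8] study the complexity of deciding whether given constraints admit shortcuts. Our results concern unknown rules and determine how many tasks are enough.

**Identifiability from multiple tasks.** The closest result is due to Gutheil et al. [5], who identify categorical factors up to the same symmetries. They assume sigmoid-linear heads that reproduce the *real-valued* class posteriors exactly. Inverting the sigmoid then gives a linear relation between learned and true concepts. No such inversion is available with deterministic binary labels, even for linear heads.

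Zhang et al. [9] identify Boolean factors by minimizing polynomial degree, as the number of real-valued tasks tends to infinity. Other guarantees recover continuous factors up to linear maps [4] or rely on sparsity [10, 11, 12]. To our knowledge, Theorem 3.3 is the first sharp threshold for identifying both modules of a CBM from deterministic binary labels.

**Monotonicity and random hyperplanes.** Monotonicity is a standard assumption in restricted latent class models, where it is combined with conditions on which attributes each item uses [13, 14]. The scale $k^{3/2}$ for separating binary vectors by *known* Gaussian hyperplanes appears in one-bit compressed sensing; see [15, 16] and the work on slicing the cube cited in [16]. Our main contribution is part (iii) of Theorem 3.3, where the hyperplanes are unknown and the competing heads need not be linear.

Our starting point is the classical fact that the influences of a unate function equal the magnitudes of its degree-one coefficients [17]. Lemma A.5 is in the spirit of the Friedgut–Kalai–Naor theorem [18].

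## 6 Conclusion

For random threshold tasks, monotone CBMs become free of JRSs at the earliest possible moment. Approximate identification needs only linearly many tasks. Requiring interventions to act in a consistent direction is therefore enough to fix the meaning of the concepts.

**Limitations.** The results are asymptotic in $k$ and assume Gaussian tasks. They concern accurate models and do not show that gradient descent finds one. They do not cover heads that read real-valued concept activations. As in [2], the bottleneck has the correct size, and this matters: for $q=2$, one extra bit lets a linear CBM replace two concepts by indicators of three of their four joint values. Theorem 3.4 counts concept vectors outside $S$ as errors, so it does not guarantee extrapolation to them.

## A Theoretical Material

### A.1 Notation and Single-Task Estimates

Let $N=q^k$, let $d$ denote Hamming distance, and let $z(g)\in\{0,1\}^{qk}$ be the one-hot encoding. A task is a standard Gaussian vector $w\in\mathbb R^{qk}$, with score $s_w(g)=w\cdot z(g)$ and label $y_w=\operatorname{sign}s_w$. Write $y_t=y_{w_t}$ and $y=\beta^*$. For functions on $\mathcal G$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the uniform probability measure. For vectors, $|\cdot|$ is the Euclidean norm.

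A ***type*** is a triple $\tau=(i,a,a')$ with $a\ne a'$. A ***$\tau$-edge*** is an ordered pair $(g,g')$ with $g_i=a$, $g'_i=a'$ and all other coordinates equal. There are $N/q$ such edges, and they are vertex-disjoint. Along each of them the score changes by $\Delta_\tau=w_i(a')-w_i(a)\sim\mathcal N(0,2)$.

Put $u(g,g')=(z(g')-z(g))/\sqrt2$, so that $|u(g,g')|^2=d(g,g')$. All $\tau$-edges have the same unit vector $u_\tau$, and $u_\tau\cdot u_{\tau'}\le1/2$ for $\tau\ne\tau'$. A bijection ***preserves*** an edge if it maps it to an edge of the same type.

A task ***cuts*** a pair if it gives its two vectors different labels. By Sheppard's formula, centered jointly Gaussian variables with correlation $\rho$ have sign correlation $\kappa(\rho)=\frac2\pi\arcsin\rho$. A pair at distance $d$ is thus cut with probability $p_d=\frac1\pi\arccos(1-d/k)=\kappa(\sqrt{d/2k})$. With $p=\sqrt2/(\pi\sqrt k)$,
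$$p\sqrt d\le p_d\le\sqrt{d/2k},\qquad p_1=(1+o(1))p,\qquad T^*p=k\ln q. \tag{3}$$
The number of vectors at distance $d$ from a given one is at most
$$(eqk/d)^d\le\exp\big(\sqrt{eqkd}\big). \tag{4}$$

We use two Chernoff bounds for a binomial variable $B$. If $\mathbb EB\ge\mu$ and $0<x<1$, then
$$\mathbb P(B\le x\mu)\le e^{-\mu(1-x+x\ln x)}\le e^{-\mu(1-x)^2/2}. \tag{5}$$
If $\mathbb EB\le\mu$ and $x>0$, then $\mathbb P(B\ge x)\le(e\mu/x)^x$.

Finally, let $b=\frac1q\sum_{i,a}w_i(a)\sim\mathcal N(0,k/q)$ be the mean score. Given $b$, each score is $\mathcal N(b,v^2)$ with $v^2=k(1-1/q)$. Let $Z=\sqrt{2/\pi}\,v^{-1}e^{-b^2/2v^2}$ be twice its conditional density at zero.

**Lemma A.1** (Linearization). *Let $h:\mathcal G\to\mathbb R$ have mean zero, and put $m=N^{-1}\sum_gh(g)z(g)$. Then $q|m|^2\le\|h\|^2$ and*
$$\mathbb E\big(\langle h,y_w\rangle-Z\,m\cdot w\big)^2=O(\|h\|^2/k^2).$$
*In particular, $\mathbb E|\langle h,y_w\rangle|\le\sqrt2\,p\,|m|+O(\|h\|/k)$.*

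*Proof.* In the orthogonal (Efron–Stein) decomposition [17, Ch. 8], the degree-one part of $h$ is $q\,m\cdot z(g)$. Its squared norm is $q|m|^2$, which gives the first claim.

We have $\mathbb E\langle h,y_w\rangle^2=\langle h,\mathcal Kh\rangle$, where $\mathcal K$ has kernel $\kappa(1-d(g,g')/k)$ and trace one. The power series of $\kappa$ has nonnegative coefficients summing to one. Hence the kernel equals $\mathbb P_J(g_J=g'_J)$ for a random set $J\subseteq[k]$ with permutation-invariant law.

On the component indexed by $I\subseteq[k]$, the eigenvalue of $\mathcal K$ is therefore $\lambda_{|I|}=\mathbb E[q^{-|J|}\mathbf 1\{I\subseteq J\}]$. This is nonnegative and nonincreasing in $|I|$. The trace then gives $\lambda_j\le\lambda_2\le1/\binom k2$ for $j\ge2$.

Applying $\mathcal K$ to a mean-zero function of $g_1$ gives, with $B\sim\mathrm{Bin}(k-1,1/q)$,
$$q\lambda_1=\mathbb E\Big[\kappa\Big(\frac{B+1}k\Big)-\kappa\Big(\frac Bk\Big)\Big]=\frac{\kappa'(1/q)}k+O(k^{-2}).$$
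The last step is a Taylor expansion. The event $B>3k/4$ is exponentially unlikely, and the first two moments of $B/k-1/q$ are $O(1/k)$.

Each block of $m$ sums to zero, so $m\cdot w$ is independent of $b$. Gaussian integration by parts gives $\mathbb E[y_w(g)\,m\cdot w\mid b]=Z\,m\cdot z(g)$. Consequently
$$\mathbb E[\langle h,y_w\rangle Z\,m\cdot w]=|m|^2\,\mathbb EZ^2=\mathbb E(Z\,m\cdot w)^2 .$$
A Gaussian integral gives $\mathbb EZ^2=2/(\pi k\sqrt{1-q^{-2}})=\kappa'(1/q)/k$. The mean squared difference is therefore
$$\langle h,\mathcal Kh\rangle-|m|^2\mathbb EZ^2\le(q\lambda_1-\mathbb EZ^2)|m|^2+\lambda_2\|h\|^2=O(\|h\|^2/k^2).$$
The last claim follows from $\mathbb EZ=\sqrt{2/(\pi k)}$ and $\mathbb E|m\cdot w|=\sqrt{2/\pi}\,|m|$. ∎

**Lemma A.2** (Rare events). *Let $\mathcal E$ be an event determined by $b$ and at most $k/10$ of the blocks $w_j$. For a pair at distance $d$,*
$$\mathbb P(w\text{ cuts the pair, and }\mathcal E)=O\big(p\sqrt d\,\sqrt{\mathbb P(\mathcal E)}\big).$$

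*Proof.* This is trivial for $d\ge k/2$. Otherwise, call the pair $(g,g')$, and let $I$ be the set of coordinates outside the given blocks where $g$ and $g'$ agree. Then $|I|\ge0.4k$, so
$$R=\sum_{j\in I}\Big(w_j(g_j)-\frac1q\sum_aw_j(a)\Big)$$
has variance at least $k/5$. It is independent of $(\mathbf 1_{\mathcal E},\,s_w(g)-R,\,s_w(g')-R)$. Given these, a cut requires $R$ to lie in an interval of length $|s_w(g)-s_w(g')|$. This length has second moment $2d$, and Cauchy–Schwarz concludes. ∎

**Lemma A.3** (Several edges). *Fix $r\in\mathbb N$ and $\xi>0$. Draw $e_1,\dots,e_r$ independently and uniformly from a set of at least $q^{\xi k}$ $\tau$-edges. Except with probability $e^{-\Omega(k)}$ over this draw,*
$$\mathbb P_w(w\text{ cuts all of }e_1,\dots,e_r)=O(k^{-r/2}).$$
*The constants depend only on $q,r,\xi$.*

*Proof.* Let $\tau=(i,a,a')$, and let $z(e)$ encode the $k-1$ coordinates shared by the ends of $e$. Let $L$ be a subspace of dimension less than $r$, and fix $\zeta>0$. The ball of radius $\sqrt k$ in $L$ has a $\zeta\sqrt k$-net of size $O(1)$. The encodings within $\zeta\sqrt k$ of $L$ thus fall into $O(1)$ sets of Hamming diameter at most $8\zeta^2k$. By (4), for small $\zeta$ there are $O(q^{\xi k/2})$ of them.

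So, except with probability $e^{-\Omega(k)}$, each $z(e_j)$ is at distance at least $\zeta\sqrt k$ from the span of the earlier ones. The successive conditional variances of the variables $w\cdot z(e_j)$ are then at least $\zeta^2k$. Given the block $w_i$, each must lie in an interval of length $|\Delta_\tau|$. The probability is at most $\mathbb E(|\Delta_\tau|/\zeta\sqrt k)^r$. ∎

### A.2 Proof of Theorem 3.4

By enlarging $K$, we may assume that $\varepsilon$ is below any given positive constant depending on $q$. Put $\varepsilon_1=K_1\sqrt{k/T}\le1/2$, where $K_1$ is a large constant. Call $g$ ***typical*** if
$$D(y(g),y(g'))\ge(1-\varepsilon_1)\,p\sqrt{d(g,g')}\qquad\text{for all }g'.$$

**Lemma A.4.** *With probability at least $1-\delta-o(1)$:*

*(a) All but a $1/k$ fraction of vectors are typical.*

*(b) For all $h:\mathcal G\to[-1,1]$, $\ \frac1T\sum_t|\langle h,y_t\rangle|\le\mathbb E|\langle h,y_w\rangle|+3\sqrt{\ln(1/\delta)/T}$.*

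*(c) For all $g,g'$, $\ D(y(g),y(g'))\le\sqrt{d(g,g')/k}+O(\sqrt{k/T})$.*

*Proof.* (a) By (3) and (5), a given $g'$ at distance $d$ violates the inequality with probability at most $\exp(-K_1^2\sqrt{kd}/(\pi\sqrt2))$. For large $K_1$, (4) shows that $g$ is atypical with probability at most $ke^{-\sqrt k}$. Apply Markov's inequality.

(b) Let $\sigma_t$ be independent random signs. By symmetrization and contraction, the supremum of the deviation has mean at most $2\,\mathbb E\|\frac1T\sum_t\sigma_ty_t\|\le2/\sqrt T$. One task changes the supremum by at most $1/T$. Apply McDiarmid's inequality.

(c) Use (3), Hoeffding's inequality and a union bound over $N^2$ pairs. ∎

**Lemma A.5** (Global rigidity). *Assume (a) and (b). Let $\Pi:\mathcal C\to\mathcal G$ be a bijection and let $\beta$ be monotone. Suppose that $W\subseteq\mathcal C$ has density at least $1-\gamma$ and*
$$N^{-1}\sum_{c\in W}D(\beta(c),y(\Pi c))\le\eta.$$
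*With $\varepsilon$ as in (2), there is a symmetry $\Phi$ such that $\Pi\circ\Phi^{-1}$ preserves all but an $O(\varepsilon)$ fraction of the edges of each type.*

*Proof.* **Step** (i). Remove from $W$ all $c$ with $\Pi c$ atypical. Fix a type $\tau$, and let $M$ be the set of $\tau$-edges inside $W$. Then $|M|=\mu N$ with $\mu=1/q-O(\varepsilon)$.

Write $\mathbb E_M$ for the average over $(c,c')\in M$. Put $u=u(\Pi c,\Pi c')$ and $\bar u=\mathbb E_Mu$. Let $h$ be $1$ at the points $\Pi c'$, $-1$ at the points $\Pi c$, and $0$ elsewhere. Then $\|h\|^2=2\mu$ and $m=\sqrt2\mu\bar u$. By Lemma A.1,
$$|\bar u|\le(q\mu)^{-1/2}=1+O(\varepsilon). \tag{6}$$
Since $\eta=O(\varepsilon p)$, we also have
$$\begin{aligned}(1-\varepsilon_1)\,p\,\mathbb E_M|u|&\le\frac1{2T}\sum_t\mathbb E_M|\beta_t(c')-\beta_t(c)|+\frac\eta\mu\\&=\frac1{2T}\sum_t\big|\mathbb E_M[\beta_t(c')-\beta_t(c)]\big|+\frac\eta\mu\\&\le\frac1{2\mu T}\sum_t|\langle h,y_t\rangle|+\frac{2\eta}\mu\ \le\ p|\bar u|+O(\varepsilon p).\end{aligned} \tag{7}$$
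The first inequality uses typicality, the equality is monotonicity, and the last inequality uses (b) and Lemma A.1.

**Step** (ii). As $|u|\ge1$, (6) and (7) give $\mathbb E_M|u|\le1+O(\varepsilon)$ and $|\bar u|\ge1-O(\varepsilon)$. If $(\Pi c,\Pi c')$ is not an edge, then $|u|\ge\sqrt2$ and so $|u|\le4(|u|-1)$. Such pairs therefore contribute $O(\varepsilon)$ to $\bar u$.

Let $\nu_{\tau'}$ be the fraction of $M$ mapped to $\tau'$-edges. Then
$$1-O(\varepsilon)\le\Big|\sum_{\tau'}\nu_{\tau'}u_{\tau'}\Big|^2\le\frac12+\frac12\sum_{\tau'}\nu_{\tau'}^2\le\frac12+\frac12\max_{\tau'}\nu_{\tau'} .$$
Thus $\Pi$ maps all but an $O(\varepsilon)$ fraction of the $\tau$-edges to edges of a single type $\tau'$.

**Step** (iii). Let $V_{i,a}$ be the set of vectors whose $i$th coordinate is $a$. If $\tau=(i,a,a')$ and $\tau'=(j,\ell,\ell')$, then $\Pi(V_{i,a})$ and $\Pi(V_{i,a'})$ differ from $V_{j,\ell}$ and $V_{j,\ell'}$, respectively, in $O(\varepsilon N)$ points.

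Distinct sets $V_{i,a}$ differ in at least $N/q$ points. Hence $(i,a)\mapsto(j,\ell)$ is well defined and injective, and $j$ depends only on $i$. This map defines a symmetry $\Phi$ that sends each type $\tau$ to its $\tau'$. ∎

*Proof of Theorem 3.4.* Assume the conclusions of Lemma A.4. For typical $g\in S$, let
$$U_g=\{c:D(\beta(c),y(g))<p/4\}.$$
These sets are disjoint. By Markov's inequality, the probability that $G$ is a typical element of $S$ and $C\notin U_G$ is at most $4\eta/p=O(\varepsilon)$.

Consequently $(1-O(\varepsilon))N$ vectors $g$ have $\alpha(g)(U_g)\ge1/2$. Their sets $U_g$ are disjoint and nonempty, and $|\mathcal C|=N$. So all but $O(\varepsilon N)$ of these sets are singletons $\{c\}$. Let $W$ consist of these points $c$, put $\Pi c=g$, and extend $\Pi$ to a bijection. Then
$$|W|\ge(1-O(\varepsilon))N,\qquad\mathbb P(\Pi C\ne G)=O(\varepsilon),\qquad N^{-1}\sum_{c\in W}D(\beta(c),y(\Pi c))\le2\eta.$$

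Lemma A.5 gives a symmetry $\Phi$ such that, for every $i$, $(\Pi c)_i=(\Phi c)_i$ for all but an $O(\varepsilon)$ fraction of $c$. Since $\Pi^{-1}G$ is uniform, the first bound follows.

The average of $d(\Pi c,\Phi c)/k$ is also $O(\varepsilon)$. By (c) and Jensen's inequality, the average of $D(y(\Pi c),y(\Phi c))$ is $O(\sqrt\varepsilon)$. The triangle inequality gives the second bound. ∎

### A.3 Proof of Theorem 3.3(i) and (ii)

Fix $\xi\in(0,1/2)$. For $T\ge(1+\xi)T^*$, (3) and (4) bound the expected number of uncut pairs by
$$\sum_{d\ge1}q^k\exp\big(\sqrt{eqkd}-Tp\sqrt d\big)=o(1).$$

For the lower bound, let $T=\lfloor(1-2\xi)T^*\rfloor$ and fix a type $\tau$. Let $U_t$ be the set of $\tau$-edges left uncut by the first $t$ tasks. If $|U_{t-1}|\ge q^{\xi k}$, let $F_t$ be the fraction of $U_{t-1}$ cut by task $t$. Otherwise put $F_t=0$.

Given the earlier tasks, $\mathbb EF_t\le p_1$, and $\mathbb EF_t^4=O(k^{-2})$ by Lemma A.3. A union bound shows that w.h.p. $F_t\le k^{-1/9}$ for all $t\le T$. The martingale $\sum_t(F_t-\mathbb E[F_t\mid\text{past}])$ has variance at most $Tp_1=O(k)$. So w.h.p. $\sum_tF_t\le(1-2\xi+o(1))k\ln q$.

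On these events, induction on $t\le T$ gives
$$\ln|U_t|=(k-1)\ln q+\sum_{j\le t}\ln(1-F_j)\ge(2\xi-o(1))k\ln q>\xi k\ln q .$$
Thus $U_T\neq\emptyset$ and $T_{\rm sep}>T$. This proves (i).

For (ii), choose $g\ne g'$ with the same labels. Let $\alpha$ send $g$ to $g'$ and fix every other vector, and take $\beta=\beta^*$. This CBM is optimal and $\alpha$ is not injective. ∎

### A.4 Proof of Theorem 3.3(iii)

Let $A_\tau(w)$ be the fraction of $\tau$-edges cut by $w$. Call $w$ ***$\tau$-strong*** if $A_\tau(w)\ge k^{-0.51}$. Say that $w$ ***refutes*** the triple $(g,g',\tau)$ if it is $\tau$-strong and
$$(y_w(g')-y_w(g))\,\Delta_\tau<0.$$
Such a task changes its label from $g$ to $g'$ in a direction that is impossible along a $\tau$-edge.

**Lemma A.6.** *The following hold uniformly over types $\tau$ and pairs $(g,g')$ at distance $d\ge1$, for large $k$.*

*(a) The probability that $w$ cuts $(g,g')$ and is not $\tau$-strong is $o(p\sqrt d)$.*

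*(b) If $(g,g')$ is not a $\tau$-edge, then $w$ refutes $(g,g',\tau)$ with probability at least $p\sqrt d/8$.*

*Proof.* (a) Let $\tau=(i,a,a')$ and apply Lemma A.1 to $h=\mathbf 1\{g_i=a'\}-\mathbf 1\{g_i=a\}$. This gives
$$\mathbb E\big(A_\tau-Z|\Delta_\tau|/2\big)^2=O(k^{-2}).$$
Outside an event of probability $O(k^{-0.98})=o(p)$, a task that is not $\tau$-strong therefore has $Z|\Delta_\tau|\le4k^{-0.51}$. The latter event has probability $o(1)$, because the law of $\sqrt k\,Z|\Delta_\tau|$ does not depend on $k$ and has no atom at zero. Apply Lemma A.2.

(b) The correlation of $s_w(g)$ with $\Delta_\tau$ is $0$ or $\pm1/\sqrt{2k}$. Sheppard's formula thus gives
$$\tfrac12\mathbb E\big[(y_w(g')-y_w(g))\operatorname{sign}\Delta_\tau\big]=p_1\,u(g,g')\cdot u_\tau .$$
The inner product is at most $1$, and at most $1/2$ if $d=1$. In both cases it is at most $\sqrt{d/2}$. A cut in the wrong direction therefore has probability at least
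$$\tfrac12\big(p_d-p_1\sqrt{d/2}\big)\ge0.14\,p\sqrt d.$$
Now subtract (a). ∎

Call two distinct unordered edges ***nearby*** if an endpoint of one is within distance two of an endpoint of the other.

**Lemma A.7.** *There is $\vartheta=\vartheta(q)\in(0,0.1]$ such that, for large $k$, a task cuts at least one of any two given nearby edges with probability at least $(1+3\vartheta)p$.*

*Proof.* The endpoints agree outside some four coordinates. Write their scores as a common term $R\sim\mathcal N(0,k-4)$ plus partial scores on those four coordinates. Let $I,I'$ be the intervals between the partial scores at the ends of the two edges. At least one edge is cut exactly when $-R\in I\cup I'$.

By dominated convergence, the probability divided by $p$ tends to
$$\frac{\mathbb E|I\cup I'|}{\mathbb E|I|}=1+\frac{\mathbb E|I\triangle I'|}{2\,\mathbb E|I|},$$
where $\mathbb E|I|=\mathbb E|I'|=2/\sqrt\pi=p\sqrt{2\pi k}$. The limit exceeds one, since distinct vectors almost surely have distinct scores. Up to symmetry there are finitely many configurations, independently of $k$. ∎

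Put $T_0=\lfloor(1-\vartheta)T^*\rfloor$ and $n=\lceil\sqrt k\rceil$. Call the first $T_0$ tasks ***early***. For a constant $\xi>0$, call a pair at distance $d\ge1$ ***confusable*** if at most $2\xi k\sqrt d$ early tasks cut it.

**Lemma A.8.** *There are constants $\xi>0$ and $r\in\mathbb N$ such that w.h.p. the following hold.*

*(P1) For every $\tau$, any two distinct early tasks both cut at most a $k^{-0.99}$ fraction of the $\tau$-edges.*

*(P2) All but an $e^{-\Omega(k)}$ fraction of vectors $g$ have this property: whenever $g'\ne g$ and $(g,g')$ is not a $\tau$-edge, at least $n$ early tasks refute $(g,g',\tau)$.*

*(P3) Every confusable pair is an edge, no two confusable edges are nearby, and there are at most $q^{0.3k}$ of them.*

*(P4) Every task $t\le2T^*$ that cuts a confusable $\tau$-edge cuts more than $q^{0.4k}$ $\tau$-edges.*

*(P5) Let $c,g$ be at distance $d\ge1$. Let $(c,c^1),\dots,(c,c^r)$ be edges in distinct coordinates, with types $\tau_1,\dots,\tau_r$. At most $\xi k\sqrt d$ early tasks cut $(c,g)$ while refuting none of the triples $(g,c^j,\tau_j)$.*

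*Proof.* (P1) By Lemma A.3 and independence of the two tasks, the $500$th moment of the fraction is $O(k^{-500})$. The bound therefore fails with probability $O(k^{-5})$. There are $O(k^4)$ choices of a type and two tasks.

(P2) By Lemma A.6(b) and (5), a given triple has fewer than $n$ refutations with probability $e^{-\Omega(k\sqrt d)}$. Summing over $g'$ and $\tau$ with (4) gives $e^{-\Omega(k)}$. Apply Markov's inequality.

(P3) The expected number of early tasks cutting a pair is at least $0.89\,k\sqrt d\ln q$, even if one task is ignored. By Lemma A.7, the expected number cutting at least one of two nearby edges is at least $(1+\vartheta)k\ln q$. By (5), we can fix $\xi$ so small that:

- a pair is confusable with probability at most $q^{-0.8k\sqrt d}$, even if one task is ignored;
- two nearby edges are both confusable with probability at most $q^{-(1+\vartheta/2)k}$.

Since $0.8\sqrt2>1$, a union bound with (4) excludes confusable pairs with $d\ge2$. There are $q^kk^{O(1)}$ edges and pairs of nearby edges. The other two claims follow from a union bound and Markov's inequality.

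(P4) Fix a task $t$ and a $\tau$-edge $e$. By symmetry among $\tau$-edges, the probability that $t$ cuts $e$ and cuts at most $q^{0.4k}$ $\tau$-edges is at most $q^{0.4k}/q^{k-1}$. Independently, $e$ is confusable with task $t$ ignored with probability at most $q^{-0.8k}$. The sum over $e$ and $t$ is $k^{O(1)}q^{-0.4k}$.

(P5) Fix $\zeta\in(0,1)$. Suppose that $w$ cuts $(c,g)$ and that:

- $|s_w(c)|>\zeta$;
- $w$ is $\tau_j$-strong for all $j$;
- each of $(-\zeta,0)$ and $(0,\zeta)$ contains some $\Delta_{\tau_j}$.

Choose $j$ with $|\Delta_{\tau_j}|<\zeta$ and $y_w(c)\Delta_{\tau_j}<0$. Then $y_w(c^j)=y_w(c)=-y_w(g)$, so $w$ refutes $(g,c^j,\tau_j)$.

The $\Delta_{\tau_j}$ are independent. By Lemmas A.6(a) and A.2, the probability of cutting without refuting is thus at most
$$O(\zeta p)+r\cdot o(p\sqrt d)+O\big(p\sqrt d\,e^{-\Omega(\zeta r)}\big).$$
Given $\iota>0$, choosing first $\zeta$ and then $r$ makes this at most $\iota p\sqrt d$ for large $k$. The count in (P5) then exceeds $\xi k\sqrt d$ with probability at most $(e\iota\ln q/\xi)^{\xi k\sqrt d}$. For small $\iota$ this is at most $q^{-3k}$. There are at most $q^{2k}(qk)^r$ configurations. ∎

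*Proof of Theorem 3.3(iii).* We work on the event that $T_0\le T_{\rm sep}\le2T^*$, that Lemma A.8 holds, and that Lemma A.4 holds for the early tasks with $\delta=1/k$. This event depends only on the tasks and has probability $1-o(1)$. Take any $T\ge T_{\rm sep}$ and any optimal monotone CBM.

**Step** (i): *reduction to a bijection.* By (1) and injectivity of $y$, the supports of the $N$ distributions $\alpha(g)$ are disjoint and nonempty. They are therefore singletons. So $\alpha=\Pi^{-1}$ and $\beta=y\circ\Pi$ for a bijection $\Pi$.

Apply Lemma A.5 to the early tasks with $\eta=\gamma=0$, and replace $\Pi$ by $\Pi\circ\Phi^{-1}$. All the functions $y_t\circ\Pi$ with $t\le T$ remain monotone. Now $\Pi$ preserves all but a $k^{-1/5}$ fraction of the edges of each type. We must show that $\Pi$ is the identity.

**Step** (ii): *for every $\tau$-edge $(c,c')$, fewer than $n$ early tasks refute $(\Pi c,\Pi c',\tau)$.* If task $t$ refutes this triple, then $y_t\circ\Pi$ changes along $(c,c')$ with the sign opposite to $\Delta_\tau$. By monotonicity, no $\tau$-edge cut by $y_t$ can be the image of a $\tau$-edge. So all $\tau$-edges cut by refuting tasks lie in a common set of density at most $k^{-1/5}$.

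Suppose there are $n$ refuting tasks. Summing over them, define
$$F(e)=\sum_t\frac{\mathbf 1\{t\text{ cuts }e\}}{A_\tau(w_t)} .$$
For a uniform $\tau$-edge $e$, we have $\mathbb EF=n$. By $\tau$-strength and (P1),
$$\mathbb EF^2\le nk^{0.51}+n^2k^{0.03}\le2n^2k^{0.03}.$$
By Cauchy–Schwarz, the support of $F$ has density at least $k^{-0.03}/2>k^{-1/5}$, a contradiction.

**Step** (iii): *$\Pi$ moves an exponentially small fraction of vectors.* By Step (ii) and (P2), all edges starting at $c$ are preserved, except for an $e^{-\Omega(k)}$ fraction of $c$. The displacement $z(\Pi c)-z(c)$ is the same at both ends of a preserved edge.

Join two independent uniform vectors by changing coordinates one at a time. Every vector on this path is uniform. The two displacements therefore agree with probability $1-e^{-\Omega(k)}$, so some displacement is shared by that fraction of all vectors. A nonzero displacement fixes the value of some $c_i$, and can occur on at most a $1/q$ fraction. The shared displacement is thus zero.

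**Step** (iv): *$\Pi$ only swaps the ends of confusable edges.* Call a moved vector $c$ ***anchored*** if it has neighbors $c^1,\dots,c^r$, in distinct coordinates, that are fixed by $\Pi$. By Step (ii), fewer than $n$ early tasks refute each triple $(\Pi c,c^j,\tau_j)$. By (P5), the pair $(c,\Pi c)$ is then cut by at most $\xi k\sqrt d+rn\le2\xi k\sqrt d$ early tasks. By (P3), it is a confusable edge.

Suppose that the set $W$ of moved but unanchored vectors is nonempty, and let $X$ be uniform on $W$. Let $L(c)$ count the coordinates in which all $q-1$ neighbors of $c$ lie in $W$. The chain rule for entropy and Step (iii) give
$$\mathbb EL(X)\ln q\le\sum_iH(X_i\mid X_{-i})\le\ln|W|\le k\ln q-\Omega(k).$$
So some $c\in W$ has neighbors outside $W$ in $\Omega(k)$ coordinates. Each of these neighbors is fixed or anchored.

The anchored ones lie on confusable edges and are within distance two of each other. By (P3) they lie on a single edge, so there are at most two of them. Then $c$ has fixed neighbors in at least $r$ coordinates, a contradiction.

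Every moved vector $c$ is therefore anchored. Its image $\Pi c$ is also moved, so $\{c,\Pi c\}$ and $\{\Pi c,\Pi^2c\}$ are both confusable edges. By (P3) they coincide.

**Step** (v): *there are no swaps.* Suppose that $\Pi$ swaps the ends of a $\tau$-edge $e$. Some task $t\le T_{\rm sep}$ cuts $e$. By (P4), it cuts more than $q^{0.4k}$ disjoint $\tau$-edges. By (P3) and Step (iv), $\Pi$ moves at most $2q^{0.3k}$ vectors. So $t$ also cuts a $\tau$-edge $e'$ whose ends are both fixed.

The function $y_t$ changes in the same direction along $e$ and $e'$. Hence $y_t\circ\Pi$ changes in opposite directions along them, contradicting monotonicity. Thus $\Pi$ is the identity. ∎

### A.5 Proof of Proposition 4.1

(a) Every bijection $\alpha$ is optimal with $\beta=\beta^*\circ\alpha^{-1}$. Only $k!\,(q!)^k$ bijections are symmetries.

(b) Let $\alpha$ send each vector to a fixed representative of its label class, and take $\beta=\beta^*$. Then $\alpha$ takes at most $2^{k/2}$ values. By (4), for a small constant $\zeta>0$ and large $k$, balls of radius $\zeta k$ have at most $2^{k/4}$ points. For any $\Phi$, only an $o(1)$ fraction of vectors can therefore lie within distance $\zeta k$ of the range of $\Phi\circ\alpha$. The average concept error is at least $\zeta-o(1)$.

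(c) There is a set $R\subseteq\mathcal G$ of size $O(N\ln k/k)$ such that every $g$ has a representative $\bar g\in R$ within distance one. To obtain it, select each vector with probability $\ln k/k$ and add those left uncovered.

By Chebyshev's inequality, some level set $L=\{c:\sum_ic_i=\ell\}$ has $\Omega(N/\sqrt k)$ points. Choose a uniformly random injection $\psi:R\to L$, and put $\alpha(g)=\psi(\bar g)$.

Define $\beta_t(\psi(\bar g))=y_t(\bar g)$. Set $\beta_t=1$ above level $\ell$, and $\beta_t=-1$ at all remaining points. Raising a coordinate strictly raises the level, so every head is monotone. The label error is an average of $T\ge k$ independent variables in $[0,1]$ with mean at most $p_1$. By Chebyshev's inequality, it is w.h.p. at most $2p<1/\sqrt k$.

Finally, fix coordinates $i,j$ and a permutation $\sigma$ of $[q]$. Consider the fraction of $g$ with $\sigma(\alpha(g)_j)=g_i$. Its mean over $\psi$ is $1/q$, since every $\alpha(g)$ is uniform on $L$. Each representative serves at most $qk$ vectors, and the images of two distinct representatives are within total variation $1/|L|$ of being independent. The variance is therefore $e^{-\Omega(k)}$. Chebyshev's inequality and a union bound over the $k^2q!$ choices complete the proof. ∎
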